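# Hardness of Two-Step Moment Computation in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian learning in a sum-product network (SPN) rests on the posterior moments of its weights. After one observation, Zhao and Gordon compute all of them in linear time. We show that no polynomial-time algorithm extends this to two observations, even approximately, and even when the prior is uniform and the data come from the model itself. If one-way functions exist in $\mathsf{NC}^1$, there are SPNs of constant height in which two observations say essentially as much about a root weight as they would with no hidden variables, yet no efficient estimator improves on the prior mean by more than $o(1)$. We also prove that the assumption is necessary. The construction uses shared sum nodes to perform oblivious transfer between observations, so that two samples jointly evaluate a garbled program. As an application, we determine the cost of $D$ observations on structured decomposable SPNs: $O(|\mathcal S|^D)$ operations suffice, and under the randomized Strong Exponential Time Hypothesis the exponent is optimal for every fixed $D$.

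## 1 Introduction

Sum-product networks are latent variable models that answer marginal and conditional queries in time linear in their size [14]. Learning their weights in a Bayesian way is less simple, because one observation turns a product of Dirichlet priors into a mixture with exponentially many components. Rashwan et al. [15] showed that the moments of this mixture can still be found in linear time on trees, and Zhao and Gordon [22] obtained the same bound on every directed acyclic graph. Moment matching and assumed density filtering use these moments to return to a product of Dirichlets after each observation. Each such projection loses information. One would therefore like to absorb a few observations exactly before projecting, or at least to approximate the resulting moments, for example with a Gibbs sampler [17, 21].

The closest lower bounds concern worst-case inputs. Multiplying decomposable circuits is #P-hard in general [19]. Nakamura et al. [12] study the variance of a weighted model count with random weights, which is analogous to the evidence of two observations. They compute it in quadratic time for structured d-DNNFs, and show that exact computation is intractable for general d-DNNFs unless $\mathsf P=\mathsf{NP}$. Sontag and Roy [16] prove worst-case hardness for latent Dirichlet allocation. Such results leave room for an algorithm that gives good approximations on data from the model, which is all that a Bayesian learner needs.

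Known average-case constructions do not close this gap. Kearns et al. [10] plant a secret parity in the parameters of a model, whereas our parameters are drawn from a flat prior. Gupta et al. [5] make posterior sampling hard by using a model that computes a one-way function. In an SPN, however, the hidden variables behind a single observation can always be inferred efficiently.

In this paper we prove three results.

1. **Two observations are hard on average** (Theorem 3). Assume that one-way functions exist in $\mathsf{NC}^1$, as follows for example from the hardness of factoring [1]. Then there is a weight whose posterior mean has squared error $1/24+o(1)$, while every efficient estimator has squared error at least $1/12-o(1)$. This is the largest gap possible for a uniformly distributed weight. With more observations, the Bayes error tends to zero and the efficient error stays at $1/12-o(1)$.
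2. **The assumption is necessary** (Theorem 4). If it fails, then no family of SPNs is hard on average, whatever its height, Dirichlet priors and polynomial sample size.
3. **On structured decomposable SPNs the exponent equals the number of observations** (Theorems 5 and 6). A smaller exponent would refute the randomized Strong Exponential Time Hypothesis (SETH). Even on model-generated data, it would give an exponential saving over exhaustive search for inverting every $\mathsf{NC}^1$ function.

The lower bounds proceed in three steps. First, we build a gadget of six sum nodes through which one observation selects one of two bits held by another, revealing only the selected bit. Second, we combine the gadget with Kilian's randomization [11] of Barrington's programs [2], in the manner of Feige, Kilian and Naor [4]. The data then reveal a chosen function of their hidden variables and nothing else about its input. Third, we choose a function that determines the root choices while hiding them computationally. The cryptographic tools are classical. What is new is that independent samples from a tractable model with uniformly random weights can carry them out.

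## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The size $|\mathcal S|$ of a network counts its nodes and edges. When an algorithm samples with rational probabilities, we ignore the exponentially small error of using fair bits.

### 2.1 Sum-Product Networks

An SPN is a rooted directed acyclic graph whose internal nodes are sums and products and whose leaves are indicators $[X=x]$ of finite-valued variables. The *scope* of a node is the set of variables below it. All our SPNs are *complete* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). A product with one child is identified with that child. Each sum node $k$ carries a probability vector $w_k$ over its children $\mathrm{Ch}(k)$.

An *induced tree* is obtained by starting at the root and keeping one child of each sum reached and every child of each product reached. It has exactly one leaf for each variable [23], so it determines an observation.

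An SPN is *structured decomposable* [13] if every product has two children and all products with the same scope split it into the same two parts.

### 2.2 Model-Generated Data and Bayes Risk

The prior makes the vectors $w_k\sim\mathrm{Dir}(\alpha_k)$ independent. It is *uniform* if every $\alpha_{k,j}=1$. *Model-generated data* $\mathbf x=(\mathbf x_1,\dots,\mathbf x_D)$ are obtained by drawing the weights from the prior and then taking $D$ independent samples. Explicitly, observation $d$ draws a choice $z_{d,k}\sim w_k$ at every sum node, and $\mathbf x_d$ is read from the resulting induced tree.

With the weights integrated out, different nodes are independent and each follows a Pólya urn. Writing $|\alpha_k|=\sum_j\alpha_{k,j}$,

$$
z_{d,k}=\begin{cases} j & \text{with probability } \alpha_{k,j}/(|\alpha_k|+d-1),\ \text{ for each } j\in \mathrm{Ch}(k),\\ z_{d',k} & \text{with probability } 1/(|\alpha_k|+d-1),\ \text{ for each } d'<d.\end{cases}\tag{1}
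$$

Under the uniform prior, a single choice at a node with $q$ children is uniform, and two choices agree with probability $2/(q+1)$. Given the induced trees, $w_k$ is Dirichlet, with each $\alpha_{k,j}$ increased by the number of trees that contain the edge $(k,j)$.

Fix a weight $\theta=w_{k,j}$ and let $M=\mathbb E[\theta\mid\mathbf x]$. An estimator $\hat\theta(\mathbf x)\in[0,1]$ has

$$
\mathrm{Risk}(\hat\theta):=\mathbb E(\hat\theta-\theta)^2=\mathrm{Risk}(M)+\mathbb E(\hat\theta-M)^2.\tag{2}
$$

If $k$ has two children and a uniform prior, then

$$
\frac1{6(D+2)}\le \mathrm{Risk}(M)\le\frac1{12}.\tag{3}
$$

The right side is the risk of the constant $1/2$. The left side is the Bayes risk when $z_{1,k},\dots,z_{D,k}$ are revealed, in which case the posterior mean is $(1+\#\{d:z_{d,k}=j\})/(D+2)$.

### 2.3 One-Way Functions and Branching Programs

Here and in Section 3, functions come in nonuniform families indexed by $n$, with polynomial input and output lengths. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(n)$. A family is in $\mathsf{NC}^1$ if each output bit has a fan-in-two formula of depth $O(\log n)$, and in $\mathsf{NC}^0$ if each depends on $O(1)$ input bits.

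Let $\rho$ be a uniform input. A function $g$ is *one-way* if every efficient algorithm finds a preimage of $g(\rho)$ with probability $n^{-\omega(1)}$. It is *distributionally one-way* if there is a constant $c$ such that, for every efficient $I$ and all large $n$, the pairs $(I(g(\rho)),g(\rho))$ and $(\rho,g(\rho))$ are at total variation distance at least $n^{-c}$. A *pseudorandom generator* is a length-increasing function whose output efficient tests distinguish from uniform with advantage only $n^{-\omega(1)}$.

A *perfect randomized encoding* $\hat g(\rho,r)$ of $g$ has two properties that we use. The value $g(\rho)$ can be recovered from $\hat g(\rho,r)$, and an efficient simulator given $g(\rho)$ samples the law of $\hat g(\rho,r)$ for uniform $r$.

**Theorem 1** ([1, 6, 8]).

(a) If every output bit of $g$ has a polynomial-size branching program, then $g$ has a perfect randomized encoding in $\mathsf{NC}^0$ [1].

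(b) If $\mathsf{NC}^1$ contains a distributionally one-way function, it contains a one-way function [1, 8].

(c) If $\mathsf{NC}^1$ contains a one-way function, $\mathsf{NC}^0$ contains a pseudorandom generator [1, 6].

**Theorem 2** ([2]). Fix a 5-cycle $\gamma$ in the symmetric group $S_5$. From a formula $f$ of depth $h$, one can construct in time $2^{O(h)}$ a nonempty *program* of instructions $(i_t,\sigma_{t,0},\sigma_{t,1})$, with $\sigma_{t,a}\in S_5$, such that the ordered product $\prod_t\sigma_{t,s_{i_t}}$ equals $\gamma^{f(s)}$ for every input $s$.

## 3 The Hardness of a Second Observation

All priors in Sections 3.1–3.3 are uniform. An observation *enters* a subnetwork at the topmost nodes of its induced tree that lie in that subnetwork. In our constructions the entry nodes depend only on choices made outside the subnetwork, so conditioning on them leaves the law of the choices inside unchanged.

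### 3.1 Shared Sum Nodes Perform Oblivious Transfer

Two observations that visit the same sum node are correlated through its unknown weight. We use this correlation as a communication channel.

For a binary variable $X$, create four sum nodes $C_0,C_1,C_2,C_3$, called *coins*, each with children $[X=0]$ and $[X=1]$. For $a\in\{0,1\}$, let $A_a$ be a sum node with children $C_a$ and $C_2$. For a pair of bits $\kappa=(\kappa_0,\kappa_1)$, define $B_\kappa$ by

$$
B_{(1,0)}=C_0,\qquad B_{(0,1)}=C_1,\qquad B_{(1,1)}=C_2,\qquad B_{(0,0)}=C_3 .
$$

Finally, for $\beta\in\{0,1\}$, define a distribution on pairs of bits by

$$
\nu_\beta(x,x')=\frac14+(-1)^{x+x'}\frac{\beta}{24}.
$$

**Lemma 1.** If one observation enters at $A_a$ and another at $B_\kappa$, their two values of $X$ have law $\nu_{\kappa_a}$.

*Proof.* The first observation reaches $C_a$ or $C_2$, each with probability $1/2$. By inspection, $B_\kappa\in\{C_a,C_2\}$ exactly when $\kappa_a=1$. So the observations use the same coin with probability $\kappa_a/2$. Different coins give independent fair bits. A common coin gives $(x,x')$ with probability $1/4+(-1)^{x+x'}/12$. Averaging proves the claim. ∎

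The pair thus carries a signal about the selected bit $\kappa_a$, and has no further dependence on the selector $a$ or on the other bit.

### 3.2 From Oblivious Transfer to Function Evaluation

Let $F:\{0,1\}^N\to\{0,1\}^m$ be given by one program per output bit. Number all their instructions consecutively by $t\in[L]$. Fix a 7-bit encoding of $S_5$ and a repetition parameter $R$.

The *module* for $F$ has a set $Y_t$ of $7R$ binary variables for each instruction, with $R$ variables assigned to each position $e\in[7]$. Every variable has its own copy of the gadget above. We define three kinds of product node with scope $Y_t$.

- $O_t$ is the product of the indicators $[X=0]$.
- $A_t(a)$ is the product of the nodes $A_a$.
- For $r,r'\in S_5$, let $\kappa_a=r^{-1}\sigma_{t,a}r'$. Then $B_t(r,r')$ uses the node $B_{(\kappa_0[e],\kappa_1[e])}$ for each variable assigned to position $e$.

If $t$ is the last instruction of its program, put $G_{t,r}=B_t(r,1)$. Otherwise let $G_{t,r}$ be a sum node with the 120 children

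$$
B_t(r,r')\times G_{t+1,r'},\qquad r'\in S_5 .
$$

The *garbler node* $G$ is the product of $G_{t,1}$ over the first instructions $t$ of the programs. Its scope is $Y=\bigcup_tY_t$. The module is complete and decomposable and has size $O(LR)$.

**Definition 1** (Run of a module). The observations *run the module on $s\in\{0,1\}^N$* if one of them enters at $G$ and, for each $t$, exactly one other enters at $A_t(s_{i_t})$ while the rest enter at $O_t$. The *transcript* $\tau$ lists, for each variable of $Y$, its values in the two observations that use its gadget.

**Lemma 2.** There are distributions $\mu_y$ of full support, for $y\in\{0,1\}^m$, and a map $\mathrm{Dec}$, all depending only on $R$ and the program lengths, such that:

(i) the transcript of a run on $s$ has law $\mu_{F(s)}$;

(ii) given $y$, one can sample $\mu_y$ in $O(LR)$ steps;

(iii) for every $y$, $\ \Pr_{\tau\sim\mu_y}[\mathrm{Dec}(\tau)\ne y]\le\delta:=7L\exp(-R/288)$.

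*Proof.* Define $\mu_y$ as follows. Independently for each output $j$, assign elements $\eta_t\in S_5$ to the instructions of its program, uniformly subject to having product $\gamma^{y_j}$. Then, for each variable of $Y_t$ assigned to position $e$, draw an independent pair from $\nu_{\eta_t[e]}$. This gives full support and (ii).

For (i), consider one program and number its instructions $1,\dots,l$. Only one observation visits its nodes $G_{t,r}$. That observation therefore picks independent uniform elements $r_1,\dots,r_{l-1}$ and enters $B_t(r_{t-1},r_t)$, where $r_0=r_l=1$. Given these elements the gadgets are independent, and by Lemma 1 their laws are $\nu_{\eta_t[e]}$ with

$$
\eta_t=r_{t-1}^{-1}\,\sigma_{t,s_{i_t}}\,r_t .
$$

The map $(r_1,\dots,r_{l-1})\mapsto(\eta_1,\dots,\eta_{l-1})$ is a bijection, and $\eta_1\cdots\eta_l$ telescopes to the value of the program. Thus the $\eta_t$ have the required law. Different programs use disjoint sets of sum nodes and are independent.

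For (iii), a pair from $\nu_\beta$ agrees with probability $1/2+\beta/12$. Estimate each $\eta_t[e]$ by comparing the fraction of agreements among its $R$ pairs with $13/24$, and then multiply the estimated group elements. By Hoeffding's inequality, each of the $7L$ estimates fails with probability at most $\exp(-2R/24^2)$. ∎

### 3.3 Hiding the Root Weight

The observations are exchangeable, so we cannot assign them roles in advance. Instead each draws a visible random tag, and we provide a module for every ordered pair of tags.

**Theorem 3.** Suppose that $\mathsf{NC}^1$ contains a one-way function. Then there are SPNs $\mathcal S_n$ of size $\mathrm{poly}(n)$ and height $O(1)$, with uniform priors and a root with weights $(1-\theta,\theta)$, such that the following holds. For every sample size $2\le D=D(n)\le n$, every efficient estimator $\hat\theta$ and all large $n$,

$$
\mathrm{Risk}(M)\le\frac1{6(D+2)}+\frac1{n^2},\qquad \mathrm{Risk}(\hat\theta)\ge\frac1{12}-\frac1{n^2}.
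$$

*Proof.* **The network.** By Theorem 1(c), and by taking $n$ independent copies, there is a pseudorandom generator $\Gamma:\{0,1\}^q\to\{0,1\}^{q+n}$ in $\mathsf{NC}^0$. For a bit $b$, define

$$
F(b,s',s'')=\begin{cases}\Gamma(s')&b=0,\\ s''&b=1,\end{cases}\qquad s'\in\{0,1\}^q,\quad s''\in\{0,1\}^{q+n}.
$$

Each output bit has a program of constant length, so the module for $F$ has constant height. Choose $R=\mathrm{poly}(n)$ so that $\delta\le2^{-n}$.

Add to the module an idle node $O=\prod_tO_t$ and two *sender nodes* $P(0),P(1)$, all with scope $Y$. The node $P(b)$ is a product with the following factors:

- $A_t(b)$, for each instruction $t$ that reads the first input;
- a sum node with the two children $\prod_{t:i_t=i}A_t(0)$ and $\prod_{t:i_t=i}A_t(1)$, for each other input $i$ that some instruction reads.

Let $K=n^5$ and introduce a tag variable $T\in[K]$. For each ordered pair of distinct tags $(p,p')$, take a copy of the module on fresh variables, marked by a superscript. Put

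$$
U_{b,p}=[T=p]\times\prod_{p'\ne p}P^{p,p'}(b)\times\prod_{p'\ne p}G^{p',p}\times\prod_{(p',p''):\ p\notin\{p',p''\}}O^{p',p''}.
$$

Let $H_b$ be a sum node with children $U_{b,1},\dots,U_{b,K}$. The root is $(1-\theta)H_0+\theta H_1$. Each $U_{b,p}$ has exactly one factor for $T$ and one for each module. The network is therefore complete and decomposable, with polynomial size and constant height.

**An ideal experiment.** Let $b_d$ and $p_d$ be the root choice and tag of observation $d$. Given $\theta$ and $\mathbf b=(b_1,\dots,b_D)$, two tags coincide with probability at most $2/K$. Some collision thus occurs with probability at most $D^2/K\le n^{-3}$. Conditional on no collision, symmetry makes the tags a uniform sequence of distinct elements.

The *ideal experiment* draws the tags from this last law, independently of $(\theta,\mathbf b)$, and is otherwise unchanged. It is within total variation distance $n^{-3}$ of the real experiment, so every risk changes by at most $n^{-3}$. Given $\theta$, $\mathbf b$ and distinct tags, the modules are independent and fall into three cases.

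- If neither tag of a module occurs, all its variables are zero in every observation.
- If one tag occurs, only one observation visits its coins. That observation shows independent fair bits and the others show zeros.
- If the tags are $(p_d,p_{d'})$, observation $d$ alone visits the sender's sum nodes. The module is run on $(b_d,s',s'')$ with $s',s''$ uniform, where inputs that no instruction reads can be filled in at random. By Lemma 2 its transcript has law $\mu_y$, where $y=y_{d,d'}$ is a fresh output of $\Gamma$ if $b_d=0$ and a fresh uniform string if $b_d=1$.

**The Bayes risk.** For each $d$, pick some $d'\ne d$ and decode the transcript of module $(p_d,p_{d'})$. Set $\hat b_d=0$ if the result lies in the image of $\Gamma$, and $\hat b_d=1$ otherwise. A uniform string lies in that image with probability at most $2^{-n}$. In the ideal experiment, all the $\hat b_d$ are therefore correct except with probability $D2^{1-n}$. By the description of the left side of (3), the estimator $(1+\sum_d\hat b_d)/(D+2)$ has real risk at most

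$$
\frac1{6(D+2)}+D2^{1-n}+n^{-3}.
$$

The posterior mean does at least as well, by (2).

**Efficient estimators.** Define the *null experiment* by making every $y_{d,d'}$ uniform in the ideal experiment. Its data are independent of $\theta$, so every estimator has risk at least $1/12$ there.

Suppose the risks of $\hat\theta$ in the ideal and null experiments differ by $\Delta$. Fix values of $\theta$, $\mathbf b$ and the tags for which the conditional risks differ by at least $\Delta$. Consider a test that receives the strings $y_{d,d'}$ with $b_d=0$, generates the data using Lemma 2(ii), and accepts with probability $(\hat\theta-\theta)^2$, computed to within $2^{-n}$. This test is efficient. It distinguishes at most $n^2$ independent outputs of $\Gamma$ from uniform strings with advantage at least $\Delta-2^{1-n}$. Replacing the strings one at a time shows that $\Delta=n^{-\omega(1)}$. The real risk of $\hat\theta$ is thus at least $1/12-n^{-3}-n^{-\omega(1)}$. ∎

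**Remark.** For $D=2$, equation (2) gives $\mathbb E(\hat\theta-M)^2\ge1/24-2n^{-2}$. Every efficient approximation of this first moment therefore has root mean square error above $0.2$ for large $n$. For $D=n$, exact Bayesian inference learns $\theta$ with risk $O(1/n)$. In contrast, moment matching, assumed density filtering, variational methods and Markov chains run for polynomial time all have risk at least $1/12-o(1)$. The graph is public and can be built efficiently from the circuit for $\Gamma$.

### 3.4 One-Way Functions Are Necessary

For the converse we use the familiar principle that inverting a sampler allows prediction [7, 8]. The point specific to SPNs is that decomposability gives the sampler small branching programs, however tall the network is.

**Theorem 4.** Suppose that $\mathsf{NC}^1$ contains no one-way function. Take any SPNs $\mathcal S_n$ of polynomial size, any Dirichlet priors, any $D\le\mathrm{poly}(n)$ and any weight $\theta=w_{k,j}$ in each network. For every $c>0$, there is an efficient estimator with $\mathbb E(\hat\theta-M)^2\le n^{-c}$ for infinitely many $n$.

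*Proof.* Run the urns (1) for $D+1$ rounds and let $\beta$ indicate the event $z_{D+1,k}=j$. Then $\mathbb E[\beta\mid\mathbf x]=M$.

Implement each urn step with its own block of $n$ random bits, which is compared with hard-wired thresholds to select a child or an earlier round. Let $\rho$ consist of all these blocks. The resulting data and indicator, $(g(\rho),\beta(\rho))$, are within distance $\xi=\mathrm{poly}(n)2^{-n}$ of $(\mathbf x,\beta)$.

To find the value of a variable $X$ in observation $d$, walk down from the root. At a product, move to the unique child whose scope contains $X$. At a sum, read the block for round $d$ and follow the pointers to earlier rounds until a child is named. The walk stores only a node, a round and the state of one threshold comparison. Each output bit of $g$ therefore has a polynomial-size branching program.

By Theorem 1(a), $g$ has a perfect randomized encoding $\hat g$ in $\mathsf{NC}^0$. By Theorem 1(b), $\hat g$ is not distributionally one-way. So with $Q=\lceil n^{c+1}\rceil$, some efficient $I$ inverts it to within distance $1/Q$ for infinitely many $n$.

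Given $g(\rho)$, run the simulator, apply $I$, and keep the first component $\rho'$ of the answer. Recovering $g$ from $\hat g$ and discarding $r$ cannot increase distance. Hence $(\rho',g(\rho))$ is within $1/Q$ of $(\rho,g(\rho))$.

Apply this procedure to the true data, and put $\pi(\mathbf x)=\Pr[\beta(\rho')=1\mid\mathbf x]$. The pairs $(\mathbf x,\beta(\rho'))$ and $(\mathbf x,\beta)$ are within distance $1/Q+2\xi$. They have the same first marginal, so their distance equals $\mathbb E|\pi-M|$. The average $\hat\theta$ of $\beta(\rho')$ over $Q$ independent runs satisfies

$$
\mathbb E(\hat\theta-M)^2\le\frac1{4Q}+\frac1Q+2\xi\le n^{-c}
$$

for all sufficiently large such $n$. ∎

Together, Theorems 3 and 4 give a dichotomy.

**Corollary 1.** The following are equivalent.

1. $\mathsf{NC}^1$ contains a one-way function.
2. For some polynomial-size SPNs with Dirichlet priors, some polynomial sample size, some weight and some $c$, every efficient estimator has $\mathbb E(\hat\theta-M)^2>n^{-c}$ for all large $n$.
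3. For some polynomial-size SPNs of constant height with uniform priors, and some weight, every efficient estimator from two observations has $\mathbb E(\hat\theta-M)^2\ge1/24-o(1)$.

## 4 Applications to Structured Decomposable Networks

In Theorem 3 the sender groups the variables by input bit, while the garbler groups them by output bit. Structured decomposability forbids this mismatch, and it makes every fixed number of observations tractable. We now find the exponent. Throughout this section $D$ is a constant and algorithms are uniform.

### 4.1 Dynamic Programming over Tuples of Nodes

The upper bound adapts the standard product construction for structured circuits [12, 13, 19] and the differentiation method of [3, 22].

**Theorem 5.** On a structured decomposable SPN with Dirichlet priors, the first and second posterior moments of all weights after $D$ observations can be computed exactly in $O(|\mathcal S|^D)$ arithmetic operations.

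*Proof.* A *pattern* at a sum node $k$ is a map $\phi:J\to\mathrm{Ch}(k)$ with $\emptyset\ne J\subseteq[D]$. It records which observations visit $k$ and which children they take. There are at most $|\mathcal S|^D$ patterns in the network. Each prior moment $u_{k,\phi}=\mathbb E\prod_{d\in J}w_{k,\phi(d)}$ is a ratio of rising factorials and costs $O(1)$ operations once $|\alpha_k|$ is known.

Let $\mathbf v=(v_1,\dots,v_D)$ be nodes with a common scope. Consider all tuples of induced trees rooted at these nodes whose leaves agree with $\mathbf x_1,\dots,\mathbf x_D$, respectively. Let $Z(\mathbf v)$ be the sum over these tuples of $\prod_ku_{k,\phi_k}$, where $k$ ranges over the visited sum nodes and $\phi_k$ is the pattern at $k$. Regard $Z(\mathbf v)$ as a multilinear polynomial in the $u_{k,\phi}$.

If $\mathbf v$ has no sum node, it consists entirely of leaves or entirely of products. For leaves, $Z(\mathbf v)$ is 0 or 1. For products, the common split gives $Z(\mathbf v)=Z(\mathbf v^{\rm left})Z(\mathbf v^{\rm right})$, since the two sides share no sum node.

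Otherwise, let $k$ be the first sum node of $\mathbf v$ in a fixed topological order, parents first, and put $J=\{d:v_d=k\}$. No other entry has $k$ as a descendant: the other sums come later in the order, and proper descendants of products have smaller scope. Exactly the trees in $J$ visit $k$, so

$$
Z(\mathbf v)=\sum_{\phi:J\to\mathrm{Ch}(k)}u_{k,\phi}\,Z(\mathbf v^\phi),
$$

where $\mathbf v^\phi$ replaces $v_d$ by $\phi(d)$ for $d\in J$. The terms of these recurrences correspond to distinct $D$-tuples of nodes and edges. They therefore form a circuit of size $O(|\mathcal S|^D)$ for the evidence $Z=Z(\mathrm{root},\dots,\mathrm{root})$.

One backward pass gives all the quantities

$$
\lambda_{k,\phi}=\frac{u_{k,\phi}}{Z}\,\frac{\partial Z}{\partial u_{k,\phi}}.
$$

By multilinearity, $\lambda_{k,\phi}$ is the posterior probability of pattern $\phi$ at $k$. Writing $\chi(\phi)_j=|\phi^{-1}(j)|$, the posterior law of $w_k$ is

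$$
\Big(1-\sum_\phi\lambda_{k,\phi}\Big)\mathrm{Dir}(\alpha_k)+\sum_\phi\lambda_{k,\phi}\,\mathrm{Dir}\big(\alpha_k+\chi(\phi)\big).\tag{4}
$$

Within a component, the moments of $w_{k,j}$ depend only on $|J|$ and $\chi(\phi)_j$. Each pattern uses at most $D$ edges, so one scan accumulates the mixture weight of every such class for every edge. The classes with $\chi(\phi)_j=0$ are obtained by subtraction. ∎

**Remark.** For $D=1$ no common split is needed, and this is the algorithm of [22] with a small correction. Equation (12) of that paper leaves $w_{k,j}$ at its prior for every tree that avoids $(k,j)$, but a tree that uses a sibling edge also changes its law. For a single coin with a uniform prior and the observation $X=1$, that equation gives mean $1/2$ to the weight of $[X=0]$, whereas the true mean is $1/3$. Formula (4) includes the sibling terms and keeps the linear running time.

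### 4.2 The Exponent Is Optimal

We now divide the input of a module among the observations, as in split-and-list reductions [20]. Let $F$ have $N=D\ell$ inputs and polynomially many outputs, each given by a formula of depth $O(\log N)$. Cut the input into $D$ consecutive pieces of $\ell$ bits, and choose $R=\mathrm{poly}(N)$ so that $\delta\le2^{-N}/20$.

For each $\omega\in\{0,1\}^\ell$, hard-wire $\omega$ as the first piece. That is, replace each instruction with $i_t\le\ell$ by one that reads input $\ell+1$ and has both group elements equal to $\sigma_{t,\omega_{i_t}}$. The program lengths are unchanged, and the new indices $i_t$ do not depend on $\omega$. Let $P_1^\omega$ be the resulting garbler node. All these nodes share one set of gadgets.

For $2\le p\le D$, let $P_p^\omega$ be a product with one factor for each instruction $t$. If $i_t$ lies in piece $p$, this factor is $A_t(a)$, where $a$ is the corresponding bit of $\omega$. Otherwise it is $O_t$.

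The root of the network $\mathcal N_F$ is a sum with $D$ children. Child $p$ is a complete binary tree of sum nodes of depth $\ell$, in which the path $\omega$ leads to $[T=p]\times P_p^\omega$. All priors are uniform.

To make $\mathcal N_F$ structured decomposable, expand its products into binary products in one fixed way. Split off $T$ first, then one program at a time, within a program one instruction at a time, and within $Y_t$ one variable at a time. Every product above is compatible with this scheme. The resulting size is $2^{N/D}\mathrm{poly}(N)$.

By (1), the $D$ tags are distinct with probability $1/\binom{2D-1}{D}\ge4^{-D}$. In that event they form a uniform permutation, the paths form an independent uniform string $s\in\{0,1\}^N$, and the module is run on $s$. The data then amount to the permutation and a transcript $\tau\sim\mu_{F(s)}$. The posterior probability of $s$ is proportional to $\mu_{F(s)}(\tau)$.

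Call $s$ *isolated* if it is the only preimage of $F(s)$. Call $\tau$ *sharp for $s$* if it gives $s$ posterior probability at least $0.9$.

**Lemma 3.** If $s$ is isolated, then $\tau\sim\mu_{F(s)}$ is sharp for $s$ with probability at least $1/2$. When it is sharp, $s$ can be read from any estimates of the posterior means with additive error at most $1/10$.

*Proof.* The posterior odds against $s$ are $\Lambda=\sum_{s'\ne s}\mu_{F(s')}(\tau)/\mu_{F(s)}(\tau)$. Let $E$ be the event $\mathrm{Dec}(\tau)=F(s)$. Isolation and Lemma 2(iii) give

$$
\mathbb E[\Lambda\mathbf 1_E]=\sum_{s'\ne s}\mu_{F(s')}(E)\le2^N\delta .
$$

By Markov's inequality, $\Pr[\Lambda>1/9]\le\delta+9\cdot2^N\delta\le1/2$.

Each binary tree is visited by one observation. Given the induced trees, an edge on a path specified by $s$ has mean $2/3$ if the hidden string is $s$, and mean at least $1/3$ in any case. For sharp $\tau$, its posterior mean is at least $0.9\cdot\frac23+0.1\cdot\frac13>0.6$, and that of its sibling is below $0.4$. Following the larger estimate down each tree recovers $s$. ∎

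To invert a function $f$ that may have many preimages, we isolate one by hashing [18]. A *random hash* $h$ is obtained by drawing a length $|h|\in[N+1]$ uniformly and then a uniform affine map $\mathbb F_2^N\to\mathbb F_2^{|h|}$. The pair $F=(f,h)$ still has formulas of logarithmic depth. For $y$ in the image of $f$, let $\mathrm{len}(y)\in[N+1]$ be the integer with

$$
2|f^{-1}(y)|\le2^{\mathrm{len}(y)}<4|f^{-1}(y)|.\tag{5}
$$

Conditional on $|h|=\mathrm{len}(f(s))$, pairwise independence and a union bound show that $s$ is isolated with probability at least $1/2$. Algorithm 1 gives the full reduction.

> **Algorithm 1: Inversion from Posterior Means**
>
> **Input:** formulas for $f$, a target $y$, a number of copies $Q$, and a moment algorithm $\mathcal A$.
>
> 1. Draw independent random hashes $h_1,\dots,h_Q$. Let $\mathcal S$ be the product of the networks $\mathcal N_{(f,h_c)}$ on disjoint variables.
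> 2. Pick $c\in[Q]$ uniformly. Generate $D$ observations from the model in every other copy.
> 3. In copy $c$, form the data from a uniform permutation of the tags and a transcript $\tau\sim\mu_{(y,y')}$, where $y'\in\{0,1\}^{|h_c|}$ is uniform.
> 4. Run $\mathcal A$ on $\mathcal S$ and these data. Output the string read from copy $c$ as in Lemma 3.

**Theorem 6.** Fix $D\ge2$ and $0<\varepsilon\le1$. Let $\mathcal A$ be a randomized algorithm that runs in time $O(|\mathcal S|^{D-\varepsilon})$ on structured decomposable SPNs with uniform priors and $D$ observations. Say that it *succeeds* if it returns every posterior mean to within $1/10$.

(a) Suppose $\mathcal A$ succeeds with probability at least $1/2$ on every network and every data set of positive probability. Then satisfiability of CNF formulas with $N$ variables and $\mathrm{poly}(N)$ clauses can be decided in randomized time $2^{(1-\varepsilon/D)N}\mathrm{poly}(N)$. In particular, randomized SETH [9] is false.

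(b) Suppose only that, on every network, $\mathcal A$ succeeds with probability at least $1/2$ over model-generated data. Then, in the same time and without preprocessing, any function on $N$ bits given by polynomially many formulas of depth $O(\log N)$ can be inverted on a uniformly random input with probability $\Omega(1/N)$.

*Proof.* Add dummy inputs so that $D$ divides $N$. We use $Q=O(N)$, so Algorithm 1 has $|\mathcal S|=2^{N/D}\mathrm{poly}(N)$ and runs in the stated time. After its top product is made binary, $\mathcal S$ is structured decomposable. Its posterior factorizes over the copies, so Lemma 3 applies to each.

(a) Let $f$ be a satisfiable formula, and take $y=1$ and $Q=1$. With probability $1/(N+1)$ we have $|h_1|=\mathrm{len}(1)$. Given this, each satisfying assignment is isolated and hashes to $y'$ with probability at least $2^{-|h_1|}/2$. These events are disjoint, so by (5) one of them occurs with probability at least $1/8$. The transcript is then sharp with probability at least $1/2$. The data have positive probability because the $\mu_y$ have full support, so $\mathcal A$ succeeds with probability at least $1/2$. One run therefore finds a satisfying assignment with probability at least $1/(32(N+1))$. Repeat $O(N)$ times and check each output.

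(b) Take $Q=8\cdot4^D(N+1)$. First consider the *honest experiment*, in which copy $c$ is also generated from the model. Call a copy *good* if all of the following hold:

- its tags are distinct;
- its hash length equals $\mathrm{len}(f(s))$, where $s$ is its hidden string;
- $s$ is isolated;
- its transcript is sharp for $s$.

The copies are independent, and each is good with probability at least

$$
4^{-D}\cdot\frac1{N+1}\cdot\frac12\cdot\frac12=\frac2Q .
$$

No copy is good with probability at most $e^{-2}<1/4$. So with probability at least $1/4$, $\mathcal A$ succeeds and some copy is good. The index $c$ is independent of everything else in this experiment. With probability at least $1/(4Q)$, therefore, $\mathcal A$ succeeds and copy $c$ is good.

Now fix $c$ and the hashes, and put $F=(f,h_c)$. Let $\Sigma$ be the set of isolated strings $s$ with $\mathrm{len}(f(s))=|h_c|$. For $s\in\Sigma$, let $a_s$ be the probability that $\tau$ is sharp for $s$ and $\mathcal A$ succeeds, when copy $c$ has a uniform permutation of tags and $\tau\sim\mu_{F(s)}$. In the honest experiment, the conditional probability that $\mathcal A$ succeeds and copy $c$ is good is at most $\sum_{s\in\Sigma}2^{-N}a_s$.

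Run Algorithm 1 on the image $y$ of a uniform input. For each $s\in\Sigma$, inequality (5) gives

$$
\Pr[(y,y')=F(s)]=|f^{-1}(f(s))|\,2^{-N}2^{-|h_c|}\ge 2^{-N}/4 .
$$

These events are disjoint by isolation. Conditional on the event for $s$, the algorithm outputs the preimage $s$ with probability at least $a_s$. Averaging over $c$ and the hashes shows that it inverts $f$ with probability at least $1/(16Q)=\Omega(1/N)$. ∎

In particular, under randomized SETH, the improvement from quadratic to linear time that [22] achieved for one observation cannot be repeated for two, even on structured decomposable networks.

## 5 Conclusion

Linear-time moment computation in general SPNs stops at one observation. A second observation lets shared sum nodes evaluate a garbled program, and approximating the posterior mean on model-generated data is hard precisely when one-way functions exist in $\mathsf{NC}^1$. Structured decomposability restores polynomial time for each fixed sample size, but under randomized SETH every additional observation costs another factor of the network size.

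Our hard networks are larger than their samples, and they rely on nodes with several parents. It remains open whether a comparable gap holds for trees, and whether a single family with uniform priors can remain hard for every polynomial number of observations.
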